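# Infinite-Horizon Universal Approximation of Dynamical Systems without Hyperbolicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Ságodi and Park showed that a Neural ODE can follow a multistable system for all time, within ε, from all initial conditions outside a set of measure δ. Their targets are Morse–Smale, or have normally hyperbolic attractors made of equilibria or isochronous cycles. We remove every hyperbolicity assumption and obtain necessary and sufficient conditions, for Lipschitz targets in any dimension and any distribution of initial conditions.

A target is approximable by every uniformly dense hypothesis class if and only if almost every trajectory converges. Shallow tanh and ReLU networks, and a broad family of other classes, approximate every target whose trajectories are almost all uniform limits of eventually periodic functions with periods in one countable set. These targets form exactly the closure of the Morse–Smale systems. For asymptotically periodic targets we also show that countability of the periods is the exact replacement for isochrony.

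## 1 Introduction

A universal approximation theorem for dynamical systems says which behaviors a model can reproduce, and for how long. On a bounded time interval it suffices to approximate the vector field. On $[0,\infty)$ this fails, and Ságodi and Park [1] identify three reasons:

- **B-type error:** an initial condition is sent to the wrong attractor.
- **P-type error:** a slightly wrong period accumulates into a large phase error.
- **D-type error:** a continuum of invariant states breaks into isolated ones.

They control these errors through structural stability and normal hyperbolicity. This leaves out many simple systems, including gradient flows with singular sets of minima, degenerate equilibria at bifurcations, and the harmonic oscillator.

We show that the target need not supply any contraction. A uniformly small perturbation can create finitely many attractors that capture most trajectories within a bounded time of first disturbing them. The captured trajectories stay accurate because of an equicontinuity property that follows from Lusin's theorem.

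### 1.1 Main Results (Informal)

> **Theorem CV** (Convergent systems; see Theorem 1). *Every uniformly dense class approximates a target for all time if and only if almost every trajectory of the target converges.*

> **Theorem CP** (Countably periodic systems; see Theorem 2). *Neural ODEs that settle on finitely many attracting equilibria and cycles approximate exactly the targets whose trajectories are almost all uniform limits of eventually periodic functions, with periods in one countable set. These targets form the closure of the Morse–Smale systems.*

> **Theorem PC** (Period criterion; see Theorem 3). *An asymptotically periodic target is approximable by every class that is universal in families if and only if its periods take countably many values outside a null set.*

### 1.2 Contributions

1. We replace the three target classes of [1] by one larger class, with no hyperbolicity, transversality, finiteness or manifold assumption.
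2. For convergent targets we weaken the hypothesis on the model from $C^1$ density to uniform density.
3. We prove converses, including an obstruction for every finitely parameterized Lipschitz architecture (Proposition 4).
4. We show that $C^1$ density alone does not suffice for limit cycles, and give a condition that does.

**Scope.** As in [1], models are autonomous, use the state space of the target, and are compared with it at equal times. Our theorems concern existence and give no width bounds.

### 1.3 Related Work

Finite-horizon universality goes back to Funahashi and Nakamura [2]. Hanson and Raginsky [3] treat infinite horizons under incremental stability. The closest work is [1], from which we take the approximation criterion and the idea of tuning periods by locally rescaling the field.

Since then, Li and Matzakos [4] have obtained linear error growth and orbital bounds near a hyperbolic cycle. Harting et al. [5] approximate fields on the basin of an exponentially stable equilibrium. Zheng and Layton [6] derive error floors from frequency variation, for trajectory predictors of limited sensitivity.

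Several ingredients have precedents in dynamics. Trapping most of the measure by a $C^0$ perturbation is the theme of the shredding lemma of Abdenur and Andersson [7], which concerns maps and does not compare trajectories for all time. Equicontinuity on sets of large measure, and local eventual periodicity, are studied for maps by García-Ramos [8], following Gilman. Bell and Meyer [9] relate limit-periodic motions to solenoids. Our use of a divergence bound to handle a discontinuous field follows DiPerna and Lions [10].

## 2 Preliminaries

Let $X\subset\mathbb R^n$ be bounded and open, with smooth boundary. Let $\mu$ be any Borel probability measure on $X$; in [1] it is normalized volume.

A *field* is a Lipschitz map $g:\bar X\to\mathbb R^n$, and $\varphi^g_t$ is its flow. Put
$$\|g\|_0=\sup|g|,\qquad \|g\|_1=\|g\|_0+\operatorname{Lip}(g).$$
On $C^1$ fields, $\|\cdot\|_1$ is equivalent to the $C^1$ norm.

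A *target* is a field $f$ that points strictly inward on $\partial X$. We write $\varphi_t$ for its flow and $\omega(x)$ for its limit sets. The boundary condition is mild: a system whose trajectories from $\operatorname{supp}\mu$ stay in a bounded set can be altered far away so that it points into a large ball.

A point $p$ is *recurrent* if $p\in\omega(p)$. Two curves are *asymptotic* if their distance at time $t$ tends to zero. A *Morse–Smale field* is a $C^1$ target whose non-wandering set consists of finitely many hyperbolic equilibria and closed orbits, with transverse stable and unstable manifolds.

**Definition 1 (Universal approximation properties).** A class $\hat{\mathcal F}$ of fields has

- the *$C^0$ UAP* if every smooth field is a $\|\cdot\|_0$-limit of its members;
- the *$C^1$ UAP* if every smooth field is a $\|\cdot\|_1$-limit of its members;
- the *UAP in families* if, for every $k\ge1$, every jointly smooth family $(g_\lambda)_{\lambda\in[-1,1]^k}$ and every $\xi>0$, there is a $\|\cdot\|_0$-continuous map $\lambda\mapsto\hat f_\lambda\in\hat{\mathcal F}$ with $\|\hat f_\lambda-g_\lambda\|_1<\xi$ for all $\lambda$.

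**Remark 1 (Networks).** A convex class with the $C^1$ UAP has the UAP in families: approximate $g_\lambda$ on a fine net of parameters and interpolate with a partition of unity. This covers shallow networks with a smooth nonpolynomial activation [11, Theorem 4.1].

It also covers shallow ReLU networks. Polynomials are $C^1$-dense, and each is a sum of univariate polynomials of linear forms. Piecewise linear interpolants of a univariate polynomial converge to it in Lipschitz norm on bounded intervals.

## 3 Approximation Metric

For a target $f$ and a field $g$, let
$$\Delta(f,g,x)=\sup_{t\ge0}|\varphi^f_tx-\varphi^g_tx|,$$
with $\Delta=\infty$ if the $g$-trajectory leaves $\bar X$. By continuous dependence on bounded time intervals, $\Delta$ is lower semicontinuous in $(g,x)$, with the norm $\|\cdot\|_0$ on $g$.

**Definition 2 (ε-δ closeness [1]).** The field $g$ is *ε-δ close* to $f$ if
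$$\mu\{x:\Delta(f,g,x)\ge\varepsilon\}<\delta .$$
A class *approximates* $f$ if it contains such a field for all $\varepsilon,\delta>0$. When $\varepsilon$ is fixed, we say that $g$ *tracks* $x$ if $\Delta(f,g,x)\le\varepsilon$.

## 4 Main Results

### 4.1 Target Classes

**Definition 3 (Convergent targets).** $\mathcal F_{\rm CV}$ is the set of targets for which $\lim_{t\to\infty}\varphi_tx$ exists for $\mu$-almost every $x$.

A continuous curve $q:[0,\infty)\to\mathbb R^n$ is *eventually $T$-periodic* if $q(t+T)=q(t)$ for all large $t$. For $\mathcal P\subset(0,\infty)$, let $\mathcal A(\mathcal P)$ be the closure, in the supremum norm, of the curves that are eventually $T$-periodic for some $T\in\mathcal P$. It contains every curve asymptotic to a $T$-periodic one with $T\in\mathcal P$.

**Definition 4 (Countably periodic targets).** $\mathcal F_{\rm CP}$ is the set of targets for which there is a countable $\mathcal P$ such that $\mu$-almost every trajectory lies in $\mathcal A(\mathcal P)$.

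Clearly $\mathcal F_{\rm CV}\subset\mathcal F_{\rm CP}$.

**Remark 2 (The classes of [1]).** The fixed-point, limit-cycle and continuous-attractor targets of [1] lie in $\mathcal F_{\rm CP}$ for every $\mu$. Indeed, a trajectory tending to a hyperbolic closed orbit or a compact normally hyperbolic manifold is asymptotic to a trajectory in that set [12]. Each such set is the largest invariant set in some finite union of rational balls, so only countably many periods occur.

Here manifolds have no boundary. Those with boundary are covered whenever trajectories have the asymptotic phase that the proof in [1] also uses.

### 4.2 Universal Approximation for Convergent Systems

**Theorem 1.** *For a target $f$, the following are equivalent:*

*(a) $f\in\mathcal F_{\rm CV}$.*

*(b) Every class with the $C^0$ UAP approximates $f$.*

*Moreover, if every class with the $C^1$ UAP approximates $f$, then $\omega(x)$ consists of equilibria for almost every $x$. So when the zero set of $f$ is totally disconnected, the equivalence also holds with the $C^1$ UAP in (b).*

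*Proof sketch* (full proof in Appendix B). Place sinks on a fine net of limit points and pull each nearby point toward its nearest sink. Small balls around the sinks remain traps under uniform perturbations. For the converse, the good models must fill an open set. That set contains the same field run at two different speeds, and these cannot both follow an oscillation.

**Example 1.** Every target $-\nabla V$ with $V$ real analytic lies in $\mathcal F_{\rm CV}$, by Łojasiewicz's theorem [13]. For $V=(|x|^4-x_1^2+x_2^2)^2$ on a large disc, the minima form a figure eight, which is not a manifold.

**Remark 3 (A hypothesis needed in [1]).** The multi-cycle and isochronous statements of [1] assume only the $C^1$ UAP. By Theorem 1 they cannot hold in that generality. The additive proof in [1] forms linear combinations of models, and for linear classes those statements follow from Theorem 2. Their separate single-cycle statement, which assumes closure under scalar multiples, is unaffected.

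### 4.3 Universal Approximation for Countably Periodic Systems

**Theorem 2.** *Let $\hat{\mathcal F}$ have the UAP in families. For a target $f$, the following are equivalent:*

*(a) $f\in\mathcal F_{\rm CP}$.*

*(b) For all $\varepsilon,\delta>0$ there are an inward-pointing $\hat f\in\hat{\mathcal F}$ and a compact $K\subset X$ with*
$$\mu(K)>1-\delta,\qquad \|\hat f-f\|_0<\varepsilon,\qquad \Delta(f,\hat f,\cdot)<\varepsilon\ \text{ on }K,$$
*such that every $\hat f$-trajectory from $K$ is asymptotic to a solution on one of finitely many attracting equilibria and closed orbits.*

*(c) The Morse–Smale fields approximate $f$.*

*Proof sketch* (full proof in Appendix C). After a set of small measure is discarded, the flow is equicontinuous on the closure of the remaining trajectories. Close up finitely many recurrent trajectories into disjoint loops, and pull nearby points toward the nearest loop. By equicontinuity, it does not matter which loop captures a trajectory. A topological argument then matches all the periods inside $\hat{\mathcal F}$.

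**Example 2.** The class $\mathcal F_{\rm CP}$ contains every planar target of the form $\dot\theta=1$, $\dot r=a(r)$. Its cycles may fill a disc or form a Cantor set of circles of positive area.

The class also allows trajectories asymptotic to a limit-periodic motion on a solenoid. Such a solenoid need not be a limit of closed orbits of $f$ [9], so the model's cycles need not be continuations of the target's.

**Remark 4 (Interpretation).** By (c), no argument that approximates the target by Morse–Smale systems, such as the tiling of [1], can reach a larger class.

### 4.4 The Exact Condition on Periods

**Theorem 3.** *Suppose almost every trajectory of a target $f$ is asymptotic to a constant or periodic solution. Let $\operatorname{per}(x)$ be the least period of that solution, or $0$ if it is constant. Then every class with the UAP in families approximates $f$ if and only if $\operatorname{per}$ takes countably many values outside a $\mu$-null set.*

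*Proof sketch* (full proof in Appendix D). Given a $k$-parameter family of models, split a continuous distribution of frequencies into $2k$ bands. Rescale time independently in each band, so that no parameter value serves more than $k$ bands.

Theorem 3 places no restriction on the dynamics of the models, but the failing class depends on $f$. The next result fixes the architecture instead. It applies to feedforward networks of all widths and depths with a given locally Lipschitz activation.

**Proposition 4.** *Let $n\ge3$, let $X$ be the ball of radius $n+2$ about the origin, and let $\mu$ be normalized volume. Suppose*
$$\hat{\mathcal F}=\bigcup_{j\in\mathbb N}\{F_j(\lambda,\cdot):\lambda\in\Theta_j\},$$
*where each $\Theta_j\subset\mathbb R^{k_j}$ is compact and each $F_j$ is Lipschitz on $\Theta_j\times\bar X$. Then $\hat{\mathcal F}$ fails to approximate some $C^1$ target whose trajectories are all periodic or convergent.*

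## 5 Temporal Generalization

**Corollary 5.** *Let $f\in\mathcal F_{\rm CP}$, let $\hat{\mathcal F}$ have the UAP in families, and let $1\le p<\infty$. Then*
$$\inf_{\hat f\in\hat{\mathcal F}}\int_X\sup_{t\ge0}|\varphi_tx-\varphi^{\hat f}_tx|^p\,d\mu(x)=0 .$$

*Proof.* Take $\hat f$ and $K$ from Theorem 2(b). As in [1], split the integral over $K$ and its complement. It is at most $\varepsilon^p+\delta(\operatorname{diam}X)^p$. ∎

## 6 Discussion

**Summary.** For convergent and asymptotically periodic targets, basin and discretization errors can be controlled however degenerate the attractors are. The remaining obstruction is a continuous part in the distribution of periods.

**Limitations.** The converse in Theorem 2 concerns models that settle on equilibria and cycles. We do not determine what unrestricted models can do for quasiperiodic or chaotic targets. Under the $C^1$ UAP alone, we leave open the case of non-convergent trajectories that accumulate on a continuum of equilibria. Finally, our models are close to $f$ uniformly, but not necessarily in $C^1$.

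## Appendix

**Classical results used.** Besides standard measure theory and ODE theory, we use the following.

- *Birkhoff:* the limit set of a bounded trajectory contains a recurrent point.
- *Poincaré–Bendixson:* for $n\le2$, recurrent points are stationary or periodic.
- *Whitney* [14, Ch. 2]: for $n\ge3$, embeddings are $C^1$-dense among smooth maps from a compact one-dimensional manifold to $\mathbb R^n$.
- *Poincaré–Miranda:* a continuous map $[-1,1]^k\to\mathbb R^k$ has a zero if, for each $i$, its $i$th coordinate has opposite signs on the faces $\lambda_i=\pm1$.
- *Smale* [15]: a compact manifold with boundary $V_0\sqcup V_1$ carries a smooth gradient field entering through $V_0$ and leaving through $V_1$, with hyperbolic zeros and transverse stable and unstable manifolds.
- *Varshamov–Gilbert* [16, Lemma 2.9]: for $M\ge8$ there are at least $2^{M/8}$ words in $\{0,1\}^M$ at pairwise Hamming distance at least $M/8$.

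## A The Capture Construction

Every field extends to a bounded Lipschitz field on $\mathbb R^n$. In A.1 and A.2, $f$ is any bounded $L$-Lipschitz field on $\mathbb R^n$.

### A.1 Skeletons

A *skeleton* $\Gamma$ is a nonempty finite disjoint union of points and smoothly embedded circles $\gamma:\mathbb R/T\mathbb Z\to\mathbb R^n$, each with its own $T$. It carries the field $v$ equal to $0$ at the points and to $\dot\gamma$ on the circles. Let $\vartheta_t$ be the flow of $v$, and put $d=\operatorname{dist}(\cdot,\Gamma)$ and $N_r=\{d\le r\}$.

For small $r$, the nearest-point map $\pi$ is smooth on $N_r$. Near a circle we use coordinates
$$x=\gamma(\theta)+\sum_j z_je_j(\theta),$$
where $(e_j)$ is a periodic orthonormal normal frame, and we set $h=\partial_\theta$. Near a point $p$ we set $z=x-p$ and $h=0$. In both cases $d=|z|$, the flow of $h$ preserves $d$, and $h=v$ on $\Gamma$.

A smooth field $g$ is *simple on* a compact set $K$, with skeleton $\Gamma$, if for some such $r$ and some $\kappa>0$
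$$g=h+\kappa(\pi-\mathrm{id})\quad\text{on }N_r, \tag{1}$$
and every $g$-trajectory from $K$ enters $N_r$. Near a circle, (1) reads $\dot\theta=1$, $\dot z=-\kappa z$. By compactness, the trajectories from $K$ enter any given $N_{r'}$, $r'>0$, in a uniform time.

**Lemma 6 (Closing).** *Let $p_1,\dots,p_m$ be recurrent and let $\eta>0$. There is a skeleton with $|v-f|\le\eta$ on $\Gamma$ and $d(p_i)<\eta$ for all $i$. It is a finite set if all the $p_i$ are equilibria.*

*If the trajectory of each $p_i$ is a uniform limit of periodic curves, we can also arrange that for every $y\in\Gamma$ some $p$ in the forward orbit of some $p_i$ satisfies*
$$\sup_{t\ge0}|\vartheta_ty-\varphi_tp|\le\eta. \tag{2}$$

*Proof.* Keep the equilibria as points. If $n\le2$, the other $p_i$ are periodic. Keep each distinct orbit once, and smooth it by a $C^1$-small perturbation.

Let $n\ge3$, let $p=p_i$ be nonstationary, and let $\xi>0$. Choose $T\ge1$ with $|\varphi_Tp-p|\le\xi$. Under the additional hypothesis, take $T$ to be a period of a curve within $\xi/2$ of the trajectory. Then $|\varphi_{t+kT}p-\varphi_tp|\le\xi$ for all $t\ge0$ and $k\in\mathbb N$.

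Define
$$q(t)=\varphi_tp-\tfrac tT(\varphi_Tp-p),\qquad 0\le t\le T,$$
and extend periodically. The curve $q$ is Lipschitz, $q(0)=p$, and $|\dot q-f(q)|\le(1+L)\xi$ almost everywhere. Under the additional hypothesis, $|q(t)-\varphi_tp|\le2\xi$ for all $t\ge0$.

Mollify these curves and apply Whitney's theorem to the disjoint union of their domains. Then translate them slightly so that they miss the point components. These operations keep each $T$ and worsen the estimates arbitrarily little. Taking $\xi$ small finishes the proof. ∎

### A.2 Capture

**Lemma 7 (Capture).** *There is $C=C(L)$ with the following property. Let $\Gamma$ be a skeleton with $|v-f|\le\eta$ on $\Gamma$. Let $K$ be a compact set all of whose trajectories meet $\{d<2\eta\}$, and let $\delta>0$.*

*Then there are a compact $K'\subset K$ with $\mu(K\setminus K')<\delta$ and a smooth field $g$ with $\sup|g-f|\le C\eta$, which is simple on $K'$ with skeleton a translate of $\Gamma$. Moreover, each $x\in K'$ has $\tau\ge0$ and $y\in\Gamma$ such that*
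$$|\varphi^g_tx-\varphi_tx|\le C\eta\quad(0\le t\le\tau),\qquad |\varphi^g_{\tau+t}x-\vartheta_ty|\le C\eta\quad(t\ge0). \tag{3}$$

*Proof.* **Step 1: Reduction to a bounded density.** By compactness there are $T$ and $\xi>0$ such that every trajectory from the closed $\xi$-neighborhood $K_\xi$ of $K$ meets $\{d<2\eta\}$ by time $T$. Decrease $\xi$ so that $\xi e^{L(T+3)}\le\eta$. Let $\tilde\mu$ be the convolution of $\mu|_K$ with the uniform distribution on the ball of radius $\xi$. It has a bounded density.

It suffices to prove the conclusions, with skeleton $\Gamma$ and $\tau\le T+3$, on a compact $G\subset K_\xi$ with $\tilde\mu(K_\xi\setminus G)<\delta$. Indeed, Fubini's theorem then gives $|w|\le\xi$ such that $K'=K\cap(G-w)$ satisfies $\mu(K\setminus K')<\delta$. The field $g(\cdot+w)$ has trajectories $\varphi^g_t(x+w)-w$. Since $|\varphi_t(x+w)-\varphi_tx|\le\eta$ for $t\le T+3$, this field satisfies the lemma with a larger $C(L)$.

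**Step 2: The nearest-point map.** The function
$$u(x)=\tfrac12\bigl(|x|^2-d(x)^2\bigr)=\max_{p\in\Gamma}\bigl(\langle x,p\rangle-\tfrac12|p|^2\bigr)$$
is convex and Lipschitz. Let $R$ be its set of differentiability, a Borel set of full Lebesgue measure. On $R$ the nearest point is unique, equals $\pi=\nabla u$, and depends continuously on $x\in R$.

On $R\setminus\Gamma$, the function $d$ has gradient $\nu=(x-\pi(x))/d(x)$. Since $\nu\perp v(\pi(x))$, we have $\langle\nu,f\rangle\le Ld+\eta$ there.

Choose $r<\eta/2$ so that the tube coordinates exist near $N_{2r}$ and $|h-f|\le2\eta$ on $N_{2r}$. Take a smooth $\zeta$ with values in $[0,1]$, equal to $1$ on $N_r$ and supported in $N_{2r}$. Put
$$\tilde f=\zeta h+(1-\zeta)f,\qquad A=(3L+4)\eta .$$
Since $\langle\nu,h\rangle=0$,
$$\langle\nu,\tilde f\rangle\le A-3\eta\quad\text{on }R\cap\{0<d\le3\eta\}. \tag{4}$$

**Step 3: A level that is entered transversally.** The maps $\varphi_t$ are bi-Lipschitz. So for Lebesgue-almost every $x$, we have $\varphi_tx\in R$ for almost every $t$.

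Fix such an $x$. The Lipschitz function $t\mapsto d(\varphi_tx)$ maps null sets to null sets, and maps the set where its derivative vanishes to a null set. Hence, for almost every $c>0$, the trajectory meets $\{d=c\}$ only at points of $R$ where $\langle\nu,f\rangle\ne0$.

The entry time $\tau_0(x)=\min\{t\ge0:d(\varphi_tx)\le c\}$ is Borel in $(x,c)$, and is at most $T$ for $x\in K_\xi$ and $c>2\eta$. By Fubini we can fix $c\in(2\eta,3\eta)$ so that $\tilde\mu$-almost every $x$ either has $d(x)<c$, or has $d(x)>c$ and enters at a point of $R$ where $\langle\nu,f\rangle\ne0$. At a first entry this quantity must be negative.

By continuity of $\nu$ on $R\setminus\Gamma$, there is $b\in(0,\eta]$ such that, outside a set of $\tilde\mu$-measure less than $\delta/2$, one of the following holds:

- (i) $d(x)\le c-b$;
- (ii) $d(x)>c$, and $\langle\nu,f\rangle\le-b$ on $R\cap B(\varphi_{\tau_0}x,b)$.

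The ball in (ii) misses $N_{2r}$, so $\tilde f=f$ on it.

**Step 4: The field.** Set
$$M=\sup|f|+2\eta+2A,\qquad s=\min(1,b/M),\qquad\sigma=bs/3 .$$
Let $\chi$ equal $1$ on $[0,c-\sigma]$, equal $0$ on $[c,\infty)$, and be affine in between. For an even nonnegative mollifier $j_\beta$ of radius $\beta\le r$, define
$$a=\frac{A\,\chi(d)}{\max(d,r)},\qquad \pi_\beta=\zeta\pi+(1-\zeta)(\pi*j_\beta),\qquad g=\tilde f+a\,(\pi_\beta-\mathrm{id}).$$

The field $g$ is Lipschitz, equals $f$ on $\{d\ge c\}$, and satisfies (1) with $\kappa=A/r>8$. Since $|\pi_\beta(x)-x|\le d(x)+\beta$,
$$|g-f|\le2\eta+2A,\qquad |g|\le M. \tag{5}$$
Write $\psi_t$ for the flow of $g$.

**Step 5: Few trajectories feel the mollification.** The field $\pi*j_\beta$ is the gradient of the smooth convex function $u*j_\beta$, so its divergence is nonnegative. In $\operatorname{div}g$, this divergence is multiplied by $a(1-\zeta)\ge0$. Every other term is bounded independently of $\beta$. Thus $\operatorname{div}g\ge-C_1$ almost everywhere, with $C_1\geq 0$ independent of $\beta$.

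Liouville's formula, applied to mollifications of $g$ and passed to the limit, gives
$$\operatorname{vol}(\psi_t^{-1}E)\le e^{C_1t}\operatorname{vol}(E)\qquad(t\ge0,\ E\text{ Borel}).$$
In particular, for almost every $x$ we have $\psi_tx\in R$ for almost every $t$.

Put $e_\beta=a|\pi_\beta-\pi|$. Since $a$ has compact support, $\|e_\beta\|_{L^1}\to0$ as $\beta\to0$. Since $\tilde\mu$ has bounded density,
$$\iint_0^{T+2}e_\beta(\psi_tx)\,dt\,d\tilde\mu(x)\le C_2\|e_\beta\|_{L^1},$$
with $C_2$ independent of $\beta$.

By Markov's inequality and inner regularity, we can fix $\beta$ and a compact $G\subset K_\xi$ with $\tilde\mu(K_\xi\setminus G)<\delta$ as follows. Each $x\in G$ satisfies (i) or (ii), has $\psi_tx\in R$ for almost every $t$, and satisfies
$$\int_0^{T+2}e_\beta(\psi_tx)\,dt<\sigma. \tag{6}$$

**Step 6: Descent.** Let $x\in G$ and $D(t)=d(\psi_tx)$. The trajectories of $f$ and $g$ coincide until time $\tau_0$. At almost every time with $D\ge r$,
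$$D'\le\langle\nu,\tilde f\rangle-A\chi(D)+e_\beta. \tag{7}$$

In case (i), put $t_1=0$. In case (ii), put $t_1=\tau_0+s$. By (5), the trajectory then stays in the ball of (ii) during $[\tau_0,t_1)$, where $D'\le-b+e_\beta$. Since $b\ge bs=3\sigma$, in both cases (6) gives $D(t_1)\le c-2\sigma$.

From $t_1$ on, as long as $r\le D\le c-\sigma$ and $t\le t_1+1$, estimates (4), (6) and (7) give
$$D(t)<c-\sigma-3\eta(t-t_1).$$
So $D$ cannot return to $c-\sigma$. Since $c<3\eta$, the trajectory lies in the forward invariant set $N_r$ by time $t_1+1\le\tau_0+2$. At time $\tau=\tau_0+3$ it lies in $N_{r/4}$.

Grönwall's inequality is needed only on $[\tau_0,\tau]$. It gives
$$|\psi_tx-\varphi_tx|\le3e^{3L}(2\eta+2A)\qquad(0\le t\le\tau).$$

**Step 7: Smoothing.** Replace $g$ by a smooth field that agrees with it on $N_{r/2}$. Make the change uniformly smaller than $\eta$, and so small that trajectories move by less than $r/4$ up to time $T+3$. The new trajectory of $x\in G$ is in $N_{r/2}$ at time $\tau$. By (1), the estimates (3) hold with $y=\pi(\varphi^g_\tau x)$. ∎

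### A.3 Approximation by Simple Fields

**Lemma 8 (Equicontinuity).** *Let $f\in\mathcal F_{\rm CP}$ and $\delta>0$. There are a compact $K\subset X$ with $\mu(K)>1-\delta$, a compact forward invariant $\Lambda\supset K$, and a nondecreasing function $w$ with $w(0+)=0$, such that*
$$\sup_{t\ge0}|\varphi_ty-\varphi_ty'|\le w(|y-y'|)\qquad(y,y'\in\Lambda). \tag{8}$$
*The trajectory of each recurrent point of $\Lambda$ is a uniform limit of periodic curves.*

*Proof.* Let $\Phi(x)$ denote the trajectory of $x$. The curves that are $T$-periodic from time $j$ onward embed isometrically in $C([0,j+T],\mathbb R^n)$. Since $\mathcal P$ is countable, $\mathcal A(\mathcal P)$ is therefore separable.

The distance from $\Phi(x)$ to a fixed curve is lower semicontinuous in $x$. Hence $\Phi$ is a Borel map from a set of full measure into $\mathcal A(\mathcal P)$. By Lusin's theorem it is continuous on a compact subset $K$ with $\mu(K)>1-\delta$.

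The forward time shifts of an eventually periodic curve form a compact set. For each $\xi>0$, the compact set $\Phi(K)$ lies within $\xi$ of finitely many such curves, and shifting does not increase distances. So the forward shifts of the members of $\Phi(K)$ form a totally bounded set. Its closure $\mathcal C\subset\mathcal A(\mathcal P)$ is compact and consists of trajectories of $f$.

Evaluation at time $0$ is continuous and injective on $\mathcal C$. Let $\Lambda$ be its image. The inverse map is uniformly continuous, which is (8).

Finally, let $p\in\Lambda$ and $\varphi_{t_k}p\to p$ with $t_k\to\infty$. By (8), $\Phi(\varphi_{t_k}p)\to\Phi(p)$ uniformly. If an eventually periodic $q$ is within $\xi$ of $\Phi(p)$, then for large $k$ the curve $q(t_k+\cdot)$ is periodic and within $2\xi$ of $\Phi(p)$. ∎

**Lemma 9 (Simple approximation).** *Let $f\in\mathcal F_{\rm CP}$ and $\varepsilon,\delta>0$. There are a compact $K'\subset X$ with $\mu(K')>1-\delta$ and a smooth target $g$, simple on $K'$ with skeleton in $X$, such that $\|g-f\|_0<\varepsilon$ and $\Delta(f,g,\cdot)<\varepsilon$ on $K'$. If $f\in\mathcal F_{\rm CV}$, the skeleton can be taken to be a finite set.*

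*Proof.* Assume $\delta<1$ and apply Lemma 8 with $\delta/2$. If $f\in\mathcal F_{\rm CV}$, shrink $K$ slightly so that all its trajectories converge.

Let $\Omega\subset\Lambda$ be the set of recurrent points in $\bigcup_{x\in K}\omega(x)$. Apply Lemma 6, including (2), to a finite $\eta$-net of $\Omega$. Then $d<2\eta$ on $\Omega$. By Birkhoff's theorem, every trajectory from $K$ meets $\{d<2\eta\}$. Apply Lemma 7 with $\delta/2$.

For $x\in K'$, take $\tau,y$ from (3) and $p$ from (2). The points $\varphi_\tau x$ and $p$ lie in $\Lambda$ and are within $(2C+1)\eta$ of each other. So (2), (3) and (8) give
$$\sup_{t\ge0}|\varphi_tx-\varphi^g_tx|\le(C+1)\eta+w\bigl((2C+1)\eta\bigr).$$
Neither $C$ nor $w$ depends on $\eta$. For small $\eta$, both required estimates hold and $g$ points strictly inward.

Discard the components of the skeleton that attract no point of $K'$. The others are invariant subsets of $\bar X$, so they lie in $X$. ∎

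## B Proof of Theorem 1

**(a) ⇒ (b).** Take $g,K'$ from Lemma 9 with $\varepsilon/2$ and a finite skeleton. Shrink $r$ in (1) so that $r<\varepsilon/4$ and $N_r\subset X$. Choose $T$ with $\varphi^g_T(K')\subset N_{r/2}$.

Let $\hat f$ be any field with $\|\hat f-g\|_0$ sufficiently small. Its trajectories from $K'$ stay within $r/2$ of those of $g$ until time $T$. Each ball of $N_r$ is forward invariant for $\hat f$, because on its boundary
$$\langle z,\hat f\rangle\le-\kappa r^2+r\|\hat f-g\|_0<0 .$$
Hence $\Delta(g,\hat f,\cdot)\le2r<\varepsilon/2$ on $K'$. A class with the $C^0$ UAP contains such an $\hat f$.

**(b) ⇒ (a).** Fix $\varepsilon>0$ and $0<\delta<1/4$. The smooth fields that are not ε-δ close to $f$ form a class that does not approximate $f$. By (b), this class lacks the $C^0$ UAP. So there are a smooth $g_0$ and $\eta_0>0$ such that every smooth field within uniform distance $\eta_0$ of $g_0$ is ε-δ close to $f$.

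Choose a compact $K$ with $\mu(K)>1-\delta$ whose points are tracked by $g_0$. Their $g_0$-trajectories stay in $\bar X$. Extend $g_0$ to $\mathbb R^n$, apply Lemma 6 to a finite $\eta$-net of its recurrent points in $\bar X$, and then apply Lemma 7. For small $\eta$ we obtain $g$ with $\|g-g_0\|_0<\eta_0/2$, simple on a set $K'$ with $\mu(K')>1-2\delta$.

Choose an irrational $c$ so near $1$ that $\|cg-g_0\|_0<\eta_0$. The points of $K'$ tracked by both $g$ and $cg$ have measure greater than $1-4\delta$. For such a point $x$,
$$|\varphi^g_{ct}x-\varphi^g_tx|\le2\varepsilon\qquad(t\ge0),$$
and $\varphi^g_tx$ is asymptotic to a $T$-periodic curve $\gamma$, possibly constant.

Every tail of $t\mapsto(t,ct)$ is dense in $(\mathbb R/T\mathbb Z)^2$. So the image of $\gamma$ has diameter at most $2\varepsilon$, and $\operatorname{diam}\omega(x)\le4\varepsilon$. Letting $\delta\to0$ and then $\varepsilon\to0$ proves (a).

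**The $C^1$ statement.** The same reasoning gives a $\|\cdot\|_1$-ball of smooth fields that are all ε-δ close to $f$. It contains $\{cg:c\in I\}$ for some $g$ and some interval $I\subset(0,\infty)$ around $1$.

By Fubini, for all $x$ outside a set of measure at most $\delta$, the set $I_x=\{c\in I:cg\text{ tracks }x\}$ has positive Lebesgue measure. For $c,c'\in I_x$, both $\varphi_tx$ and $\varphi_{ct/c'}x$ are within $\varepsilon$ of $\varphi^g_{ct}x$.

By Steinhaus's theorem, applied to $\log I_x$, the ratios $c/c'$ fill a neighborhood of $1$. For large $t$ they include $(t+s)/t$ for every $s\in[0,1]$. Therefore
$$\limsup_{t\to\infty}\ \sup_{0\le s\le1}|\varphi_{t+s}x-\varphi_tx|\le2\varepsilon .$$
As $\varepsilon$ and $\delta$ are arbitrary, the left side vanishes almost everywhere, so $\omega(x)$ consists of equilibria. Since $\omega(x)$ is connected, it is a single point when the zero set of $f$ is totally disconnected. ∎

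## C Proof of Theorem 2

**Lemma 10 (Realization).** *Let $g$ be a smooth target, simple on a compact $K\subset X$ with skeleton in $X$. Let $\hat{\mathcal F}$ have the UAP in families, and let $\varepsilon>0$. Then some inward-pointing $\hat f\in\hat{\mathcal F}$ satisfies $\|\hat f-g\|_0<\varepsilon$ and $\Delta(g,\hat f,\cdot)<\varepsilon$ on $K$, and its trajectories from $K$ behave as in Theorem 2(b).*

*Proof.* Shrink $r$ so that $r<\varepsilon/4$ and $N_r\subset X$. Choose $T$ with $\varphi^g_T(K)\subset N_{r/2}$. Let the circles have periods $T_1,\dots,T_k$.

**Step 1: Persistence.** Let $\|\hat f-g\|_1$ be small. Each ball of $N_r$ is then forward invariant and contracted, so it contains one attracting equilibrium.

On the $i$th tube, $\dot\theta>0$, and we can use $\theta$ as the independent variable:
$$\frac{dt}{d\theta}=1+Q_0(\theta,z),\qquad \frac{dz}{d\theta}=-\kappa z+Q_1(\theta,z).$$
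The suprema and Lipschitz constants of $Q_0,Q_1$ are at most some $\xi=O(\|\hat f-g\|_1)$.

If $\xi<\min(\kappa/2,\kappa r)$, the disc $|z|\le r$ is forward invariant and solutions approach one another at rate $e^{-\kappa\theta/2}$. The return map is a contraction, so there is a unique $T_i$-periodic solution $z_*(\theta)$. Its period in time is
$$\hat T_i=T_i+\int_0^{T_i}Q_0(\theta,z_*(\theta))\,d\theta .$$
The contraction is uniform, so $\hat T_i$ is $\|\cdot\|_0$-continuous in $\hat f$ on this neighborhood of $g$. For any other solution $z$, the difference $Q_0(\theta,z)-Q_0(\theta,z_*)$ is integrable. Hence every trajectory in the tube is asymptotic to a solution on the closed orbit.

**Step 2: Equal periods give a uniform bound.** Suppose $\hat T_i=T_i$. Then $Q_0(\theta,z_*(\theta))$ has mean zero, and every trajectory in the tube satisfies
$$|(t-t_0)-(\theta(t)-\theta(t_0))|\le\xi T_i+\xi\int_0^\infty2re^{-\kappa s/2}\,ds=\xi\Bigl(T_i+\frac{4r}{\kappa}\Bigr).$$

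On $[0,T]$, the trajectories of $\hat f$ from $K$ converge uniformly to those of $g$ as $\hat f\to g$. After time $T$, both remain in the same component of $N_r$. In a tube, their phases stay uniformly close by the last estimate. So if all periods match,
$$\Delta(g,\hat f,\cdot)\le2r+o(1)\quad\text{on }K\qquad\text{as }\|\hat f-g\|_1\to0 .$$

**Step 3: Matching the periods.** If $k=0$, approximate a constant family. Otherwise take smooth $\zeta_i$, equal to $1$ on the $i$th tube and to $0$ on the rest of $N_r$. For small $\alpha>0$ put
$$g_\lambda=\Bigl(1+\alpha\sum_i\lambda_i\zeta_i\Bigr)g,\qquad\lambda\in[-1,1]^k .$$
Choose a continuous family $\hat f_\lambda\in\hat{\mathcal F}$ with $\|\hat f_\lambda-g_\lambda\|_1<\alpha^2$. Then $\|\hat f_\lambda-g\|_1=O(\alpha)$, and $\dot\theta=1+\alpha\lambda_i+O(\alpha^2)$ on the $i$th tube.

Thus $\hat T_i<T_i$ when $\lambda_i=1$, and $\hat T_i>T_i$ when $\lambda_i=-1$. By Poincaré–Miranda, some $\lambda$ matches all the periods. Taking $\alpha$ small finishes the proof. ∎

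**(a) ⇒ (b).** Apply Lemmas 9 and 10, each with $\varepsilon/2$.

**(a) ⇒ (c).** Take $g,K'$ from Lemma 9, with $N_r\subset X$. Let $Z\subset X$ be the union of $N_r$ and the forward $g$-orbits of $K'$. It is compact and forward invariant. It suffices to find a Morse–Smale field equal to $g$ on $Z$.

Multiply $g$ by a smooth cutoff that is compactly supported in $X$ and equals $1$ near $Z$. Call the result $g_1$, with flow $\psi_t$. Choose $T$ with $\psi_T(Z)\subset\operatorname{int}N_r$, and put $W=\psi_{-T}(N_r)$. This is a compact smooth domain in $X$ with $Z$ in its interior. The field $g_1$ enters $W$ transversally, and all its trajectories in $W$ tend to the skeleton.

On $\bar X\setminus\operatorname{int}W$, take the gradient field of Smale's theorem, entering through $\partial X$ and leaving through $\partial W$. Extend it slightly into $W$. Interpolate convexly between it and $g_1$ in a thin collar $W\setminus\psi_s(W)$ disjoint from $Z$. Both fields cross the levels $\psi_t(\partial W)$ of this collar in the same direction, so no recurrence is created.

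The non-wandering set now consists of the hyperbolic zeros outside $W$ and the components of the skeleton, which are hyperbolic attractors. Connections between the zeros outside $W$ are transverse by construction. All other connections end at an attractor, whose stable manifold is open. So the field is Morse–Smale.

**(b) or (c) ⇒ (a).** Every trajectory of a Morse–Smale field is asymptotic to a solution on one of its finitely many equilibria and closed orbits. So either hypothesis gives, for each $j$, a finite set $\mathcal P_j$ such that, outside a set of measure $2^{-j}$, the trajectory of $f$ is within $2^{-j}$ of $\mathcal A(\mathcal P_j)$.

By Borel–Cantelli, for almost every $x$ this holds for all large $j$. The trajectory of such an $x$ lies in the closed set $\mathcal A(\bigcup_j\mathcal P_j)$. ∎

## D Proofs of Theorem 3 and Proposition 4

### D.1 Proof of Theorem 3

If the periods are countable outside a null set, then $f\in\mathcal F_{\rm CP}$ and Theorem 2 applies. Suppose they are not. We find $\varepsilon,\delta>0$ such that the smooth fields that are not ε-δ close to $f$ have the UAP in families.

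**Step 1: A continuous distribution of rotation rates.** The phase along a closed orbit can be extended and smoothed to a map $\theta$ into $\mathbb R/\mathbb Z$, with $d\theta(f)>0$ near the orbit. Consider the finite unions $U$ of rational balls, with $\bar U\subset X$, for which a smooth $\theta$ with $d\theta(f)>0$ exists near $\bar U$. Fix one $\theta$ for each $U$. These sets are countable in number, and every closed orbit lies in one of them.

Suppose an asymptotically periodic trajectory eventually stays in $U$. Its lifted angle is then $\rho(x)t+O(1)$, where $\rho$ is Borel and $\rho(x)\operatorname{per}(x)$ is a positive integer. If the distribution of $\rho$ were purely atomic for every $U$, the periods would be countable outside a null set.

So there are $U$, a time $t_0$ and a Borel set $K$ of measure $m>0$ with three properties:

- $\rho$ is positive on $K$, and its distribution on $K$ has no atoms;
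- the trajectories from $K$ lie in $U$ from time $t_0$ on;
- their $O(1)$ terms are uniformly bounded.

Choose $\varepsilon$ so that the closed $\varepsilon$-neighborhood $V$ of $U$ lies in $X$ and in the domain of $\theta$. Consider a curve that stays within $\varepsilon$ of the trajectory of some $x\in K$. It lies in $V$ from time $t_0$ on, and its lifted angle satisfies
$$|\tilde\theta(t)-\tilde\theta(s)-\rho\,(t-s)|\le C_0 \tag{9}$$
for $t\ge s\ge t_0$, with $\rho=\rho(x)$ and a fixed constant $C_0$.

For a field $g$ and a compact interval $I$, let $Y(g,I)$ be the set of points whose forward $g$-trajectory stays in $V$ and satisfies (9) for all $t\ge s\ge0$, with some $\rho\in I$. The condition $y\in Y(g,I)$ is closed in $(g,y)$. For a fixed $g$, disjoint intervals give disjoint sets.

**Step 2: Independent time changes.** Let $(g_\lambda)$ be a smooth family indexed by $B=[-1,1]^k$. Choose disjoint compact intervals $I_1,\dots,I_{2k}$ such that each $K_i=K\cap\rho^{-1}(I_i)$ has measure at least $m/(4k)$.

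The sets $Y_i=\{(\lambda,y):y\in Y(g_\lambda,I_i)\}$ are compact and disjoint. Take smooth functions $\zeta_i(\lambda,y)\in[0,1]$ with disjoint supports, each equal to $1$ near $Y_i$. Put
$$g_{\lambda,\alpha}=\Bigl(1+\sum_{i=1}^{2k}\alpha_i\zeta_i(\lambda,\cdot)\Bigr)g_\lambda,\qquad|\alpha|_\infty\le\alpha_0<1 .$$
By compactness, for all sufficiently small $\alpha_0$ we have $\zeta_i(\lambda,\cdot)=1$ on $Y(g_{\lambda,\alpha},I_i)$, for all $i,\lambda,\alpha$.

Suppose $g_{\lambda,\alpha}$ tracks $x\in K_i$. From time $t_0$ on, its trajectory lies in $Y(g_{\lambda,\alpha},I_i)$, where the field equals $(1+\alpha_i)g_\lambda$. The fields $g_{\lambda,\alpha}$ and $g_\lambda$ have the same orbits. So the $g_\lambda$-trajectory of $x$ has rotation rate $\rho(x)/(1+\alpha_i)$. In particular, $\alpha_i$ is determined by $\lambda$ and $x$.

Let $Z_i$ be the set of $(\lambda,\alpha)$ for which $g_{\lambda,\alpha}$ tracks at least two thirds of $K_i$ in measure. It is compact, by lower semicontinuity of $\Delta$ and Fatou's lemma. Any two subsets that each carry two thirds of $K_i$ intersect. Hence on $Z_i$ we have $\alpha_i=a_i(\lambda)$ for a single function $a_i$.

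The graph of $a_i$ is compact, so $a_i$ is continuous on a closed subset of $B$. Extend it continuously to $B$ by Tietze's theorem.

**Step 3: General position.** Choose a smooth $b:B\to\mathbb R^{2k}$ with $|a-b|_\infty<\alpha_0/2$. Any $k+1$ coordinates of $b$ map $B$ to a null subset of $\mathbb R^{k+1}$. So there is $c\in\mathbb R^{2k}$ with $|c|_\infty<\alpha_0/2$ such that, for every $\lambda$, at most $k$ of the equalities $b_i(\lambda)=c_i$ hold.

Set $\alpha(\lambda)=a(\lambda)-b(\lambda)+c$. If $(\lambda,\alpha(\lambda))\in Z_i$, then $b_i(\lambda)=c_i$. So for at least $k$ indices $i$, the field $g_{\lambda,\alpha(\lambda)}$ fails to track more than a third of $K_i$. The untracked set therefore has measure greater than $m/12$.

With $\delta=m/12$, no member of the continuous family $g_{\lambda,\alpha(\lambda)}$ is ε-δ close to $f$. This family is within $O(\alpha_0)$ of $g_\lambda$ in $\|\cdot\|_1$, and $\alpha_0$ is arbitrarily small. Since $\varepsilon$ and $\delta$ depend neither on $k$ nor on the family, the theorem follows. ∎

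### D.2 Proof of Proposition 4

We use a metric entropy count in the style of Kolmogorov and Vitushkin. Let $Q=[1,2]\times[0,1]^{n-2}$, and let $E$ be the Banach space of $C^1$ functions on $\mathbb R^{n-1}$ supported in $Q$. Put
$$y(x)=\Bigl(\sqrt{x_1^2+x_2^2},\,x_3,\dots,x_n\Bigr).$$
Take a smooth $b$ that vanishes on $[0,n+1]$ and is positive beyond it. For $u\in E$ define
$$f_u(x)=u(y(x))\,(-x_2,x_1,0,\dots,0)-b(|x|)\,x .$$
This is a $C^1$ target. Points with $y(x)\in Q$ rotate at the constant angular speed $u(y(x))$, and all other trajectories converge.

Fix $\varepsilon=1/2$. Choose $\delta>0$ so that $\mu(y^{-1}S)>2\delta$ for every Borel $S\subset Q$ of volume at least $2^{-n-2}$. Suppose every $f_u$ has an ε-δ close model in $\hat{\mathcal F}$. By Baire's theorem, there is $j$ such that the functions $u$ served by a parameter in $\Theta_j$ are dense in some ball of $E$, with center $u_0$.

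Divide $Q$ into $M=N^{n-1}$ equal cubes. On each cube, take a rescaled copy of a fixed bump function, equal to $a/N$ on the concentric cube of half the side length. For a small $a>0$ independent of $N$, adding any subset of these bumps to $u_0$ stays inside the ball.

Apply Varshamov–Gilbert, and approximate each resulting function within $a/(4N)$ by one served by $\Theta_j$. We obtain at least $2^{M/8}$ functions. Any two of them differ by at least $a/(2N)$ on a set of volume at least $2^{-n-2}$.

Take two of these functions, with parameters $\lambda,\lambda'\in\Theta_j$. By the choice of $\delta$, there is a point $x$ at which the angular speeds differ by at least $a/(2N)$ and which each model tracks for its own target. At some time $t\le2\pi N/a$, the two target trajectories are half a turn apart, hence at distance at least $2$. The two model trajectories are then at distance at least $1$.

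Grönwall's inequality gives $|\lambda-\lambda'|\ge e^{-CN}$, with $C$ independent of $N$. The bounded set $\Theta_j\subset\mathbb R^{k_j}$ contains at most $e^{C'N}$ points with this separation. Thus
$$2^{N^{n-1}/8}\le e^{C'N}$$
for all large $N$, which is impossible for $n\ge3$. ∎
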